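# Sharp Dimension Scaling of Monomial Gamma Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of Hamiltonian Monte Carlo (HMC) with the Monomial Gamma kinetic function $\sum_i|p_i|^{1/a}$ grows with the dimension $d$. For a class of product targets that includes the standard Gaussian, every $a>1/2$, and trajectories of bounded duration, the best tuning spends order $d^{\min(a/2,\,1)}$ gradient evaluations per unit of one-step decorrelation. Leap-frog attains this order, and splitting integrators of higher order do not improve it. For $a\ge2$ the bound holds for all durations, so the sampler scales like a random walk. We also find the optimal acceptance rate for short trajectories. As $a$ runs from $1/2$ to $2$, the exponent and this rate pass together through those of standard HMC, the Langevin algorithm and random walk Metropolis. Finally, among $a>2/3$, reflection at sign changes of the momentum restores the step size $d^{-1/4}$ only for $a=1$.

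## 1 Introduction

Markov chain Monte Carlo methods are often compared by how their cost grows with the dimension $d$ of a product target. Random walk Metropolis (RWM) costs order $d$ and is best run at acceptance rate 0.234 [1]. For the Metropolis-adjusted Langevin algorithm (MALA) the figures are $d^{1/3}$ and 0.574 [2], and for Hamiltonian Monte Carlo (HMC) they are $d^{1/4}$ and 0.651 [3, 4]. When the Hamiltonian is smooth, integrators of higher order reduce the exponent further [5].

Zhang et al. [6] connected HMC to slice sampling through the kinetic function $|p|^{1/a}$. Their Monomial Gamma sampler (MG-HMC) is standard HMC at $a=1/2$ and corresponds to slice sampling at $a=1$. They showed that the exact univariate sampler decorrelates as $a\to\infty$. They also observed that numerical integration deteriorates as $a$ and $d$ grow, and traced this to *turnovers*, where a momentum changes sign. They suggested reflection, softened kinetics and high-order integrators as remedies, and recommended $a=1$ in high dimension. The size of the loss was left open.

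Later work on kinetic functions treats stability and tail behavior [7], and gives an energy-preserving coordinate-wise integrator for $a=1$ [8]. The closest scaling results concern irregular *targets*. Dinh, Ho and Nguyen [9] obtain the step size $d^{-1/2}$ and acceptance rate 0.45 for potentials with kinks, a counterpart of our case $a=1$. Vogrinc and Kendall [10] obtain a continuum of exponents and acceptance rates for RWM and MALA on randomly roughened targets.

In this paper we find the sharp exponent of MG-HMC for every $a>1/2$, on targets as regular as the standard Gaussian. The lower bound is non-asymptotic and assumes no scaling law for the step size, the mass or the number of steps. It covers $a>1$, where the velocity is unbounded near a turnover, and reveals a phase transition at $a=2$. We then examine what reflection and high-order integration can recover. Our use of the Hellinger distance follows Le Cam [11]; see [12] for related ideas in optimal scaling. The quadrature error that we meet is of the type studied by Navot [13].

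## 2 Integrating Monomial Gamma dynamics via splitting

The target density is proportional to $\exp[-\sum_{i=1}^dV(x_i)]$, where $V\in C^3(\mathbb R)$ and
$$V(0)=V'(0)=0,\qquad 0<\lambda\le V''\le\Lambda,\qquad |V'''(x)|\le\frac{\Lambda}{1+|x|}.\tag{1}$$
Fix $a>1/2$ and write
$$\beta=1/a,\quad K(p)=|p|^\beta,\quad g=K',\quad F=V',\quad H(x,p)=V(x)+K(p),$$
with $g(0)=0$. For $a>1$ put $\nu=a/(a-1)=1/(1-\beta)$. A mass $m$, that is, the kinetic function $K/m$, is removed by the substitution $p=m^a\tilde p$. This only rescales the step size, so we take $m=1$.

A *splitting scheme* with step size $\epsilon$ acts on each coordinate by alternating kicks $p\leftarrow p-b_i\epsilon F(x)$ and drifts $x\leftarrow x+\alpha_i\epsilon g(p)$. The coefficients $b_0,\alpha_1,b_1,\dots,\alpha_s,b_s$ are fixed and palindromic, with $\alpha_i\ne0$ and $\sum\alpha_i=\sum b_i=1$. We require that $0$ and the nodes $\tau_i=b_0+\dots+b_{i-1}$, $1\le i\le s$, be distinct modulo 1. The order of the scheme is unrestricted. Examples are leap-frog ($s=1$) and Yoshida's fourth-order method [14].

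Let $\psi$ denote one step and put $\Psi=\psi^L$. These maps of the plane preserve area and are reversible under $p\mapsto-p$. One MG-HMC iteration draws independent momenta with density proportional to $e^{-K}$, applies $\Psi$ to every coordinate, and performs one Metropolis test.

At stationarity, let $A$ be the mean acceptance probability, $J$ the expected squared jump of one coordinate, and $\rho_x(1)$ its one-step autocorrelation. The efficiency per gradient evaluation is
$$\mathrm{Eff}=\frac{1-\rho_x(1)}{sL}=\frac{J}{2sL\operatorname{Var}(x)}.$$
Constants $c,C>0$ may depend on $a$, $V$, the scheme and a time horizon $T$. They never depend on $d$, $\epsilon$ or $L$.

## 3 Formulating the energy error as a quadrature error

### 3.1 Reducing to one coordinate

Let $u(x,p)=u_1(x)u_2(p)$ be the square root of the probability density proportional to $e^{-H}$, with both factors normalized. Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure. For one stationary coordinate, define
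$$\Delta=H\circ\Psi-H,\qquad h_L=\|u\circ\Psi-u\|^2,\qquad S_L=\mathbb E\big[(x_L-x_0)^2e^{-\Delta/2}\big].$$
The relevant one-step scale is
$$v(\epsilon)=\begin{cases}\epsilon^{1+2\beta},&1/2<a<2,\\ \epsilon^2\log(e+1/\epsilon),&a=2,\\ \epsilon^{\nu},&a>2.\end{cases}$$

**Lemma 1.** *We have*
$$\tfrac12(1-h_L/2)^{2d}\le A\le e^{-dh_L/2},$$
$$\tfrac12(1-h_L/2)^{2d}\,\mathbb E\big[(x_L-x_0)^2\min(1,e^{-\Delta})\big]\le J\le 3S_Le^{-dh_L/2}.$$
*Moreover $S_L\le C$. For $\epsilon\le T$, both $S_L$ and $h_L$ are at most $CL^2(\epsilon^2+v(\epsilon))$.*

### 3.2 The error at a turnover

Suppose for a moment that the force $F$ is constant, and that the first drift of a step uses the momentum $t\epsilon F$. The step then changes $H$ by exactly $|\epsilon F|^\beta\mathcal E(t)$, where
$$\mathcal E(t)=\sum_{i=1}^s\alpha_i\,g(t+\tau_1-\tau_i)-\int_{t+\tau_1-1}^{t+\tau_1}g(y)\,dy.\tag{2}$$
This is the error of a quadrature rule applied to the singular function $g$. By symmetry the rule is exact on linear functions, so $\mathcal E(t)=O(|t|^{\beta-3})$ and $\mathcal E'(t)=O(|t|^{\beta-4})$ at infinity.

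A complete turnover therefore changes $H$ by $|\epsilon F|^\beta Z(t)$, where $Z(t)=\sum_{n\in\mathbb Z}\mathcal E(t-n)$. The function $Z$ inherits the singularity of $g$, whatever the order of the rule. It is square integrable over a period exactly when $a<2$. A fraction of order $\epsilon$ of the coordinates turns over in each step, which suggests the scale $\epsilon^{1+2\beta}$. The next result makes this rigorous and covers the remaining range of $a$.

**Proposition 2.**

*(i) If $L\epsilon\le T$, then $h_L\ge cLv(\epsilon)$.*

*(ii) If $a>1$ and $L\epsilon\ge1$, then $h_L\ge cL^{-1/(a-1)}$.*

*(iii) For leap-frog with $a<2$, we have $h_L\le CLv(\epsilon)(1+L\epsilon)$.*

*(iv) For leap-frog with $a<2$, let $L\to\infty$ and $L\epsilon\to0$. Then $h_L\sim\frac14\Sigma_a^2Lv(\epsilon)$, where*
$$\Sigma_a^2=\frac{4\,\Gamma(1+\beta)^2\sin^2(\pi\beta/2)\,\zeta(2\beta)}{(2\pi)^{2\beta}\,\Gamma(1+a)}\;\mathbb E|F(x)|^{1+2\beta}.$$
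*Also $\int_{|\Delta|>\eta}(u\circ\Psi-u)^2=o(h_L)$ for every $\eta>0$.*

The constant marks both ends of the range. The sine vanishes at $a=1/2$, and the Riemann zeta function has its pole at $a=2$.

## 4 Theoretical analysis

We now state the main results. The Appendix contains all proofs.

**Optimal cost.** Lemma 1 and Proposition 2 give the exponent.

**Theorem 3.** *Let $a>1/2$ and $T>0$. For every splitting scheme and all $d,\epsilon,L$ with $L\epsilon\le T$,*
$$\mathrm{Eff}\le C\,d^{-\min(a/2,\,1)}.$$
*If $a\ge2$, this holds for all $\epsilon$ and $L$. Conversely, for all large $d$, leap-frog has a tuning with $L\epsilon\le T$ and $\mathrm{Eff}\ge c\,d^{-\min(a/2,1)}$.*

For $a<2$ the order is attained with $\epsilon=d^{-a/2}$ and $L\asymp d^{a/2}$. For $a\ge2$ it is attained with $L=1$. Long trajectories are then more expensive. By Proposition 2, keeping $A$ bounded below with $L\epsilon=1$ requires $L\ge cd\log d$ at $a=2$, and $L\ge cd^{\,a-1}$ for $a>2$.

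**Effective sample size.** The chain is reversible, so the spectral theorem and Jensen's inequality give $\min(\mathrm{ESS}/N,1)\le1-\rho_x(1)$ for $N$ iterations. The spectral gap is also at most $1-\rho_x(1)$. Theorem 3 therefore bounds both quantities per gradient evaluation. Its converse concerns $\mathrm{Eff}$ only.

**Optimal acceptance rate.** As in [3], we prescribe the integration time and optimize the step size. Here that time tends to zero, although it may do so arbitrarily slowly. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Consider leap-frog with $1/2<a<2$. Suppose that $L\to\infty$, $L\epsilon\to0$ and $\Sigma_a^2\,dL\epsilon^{1+2\beta}\to\sigma^2\in(0,\infty)$. Then*
$$A\to2\Phi(-\sigma/2),\qquad J\sim(L\epsilon)^2\,\mathbb E[g(p)^2]\;2\Phi(-\sigma/2).$$
*Let $T_d\to0$ with $T_d\,d^{a/(a+2)}\to\infty$, and maximize $\mathrm{Eff}$ subject to $L\epsilon=T_d$. Then $A\to2\Phi(-z_a)$, where $z_a$ maximizes $z^a\Phi(-z)$ over $z>0$.*

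| $a$ | $\downarrow1/2$ | $2/3$ | $1$ | $3/2$ | $\uparrow2$ |
|---|---|---|---|---|---|
| Cost (Theorem 3) | $d^{1/4}$ | $d^{1/3}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |
| Acceptance rate (Theorem 4) | 0.651 | 0.574 | 0.452 | 0.323 | 0.234 |
| Same pair as | HMC | MALA | | | RWM |

**Case study.** At the critical value, the comparison with RWM extends to the constant. Put $I=\mathbb E[F(x)^2]$.

**Proposition 5.** *Consider leap-frog with $a=2$ and $L=1$. If $\epsilon\to0$ and $\frac18Id\epsilon^2\log(1/\epsilon)\to\sigma^2\in(0,\infty)$, then $A\to2\Phi(-\sigma/2)$ and $dJ\to(2\sigma^2/I)\,2\Phi(-\sigma/2)$.*

The corresponding speed of RWM is $(\sigma^2/I)\,2\Phi(-\sigma/2)$ [1]. At equal acceptance rates, the gradient thus buys exactly a factor of two, and the best $\sigma$ again gives 0.234.

## 5 Consequences in practice

**Random trajectory lengths.** Theorem 3 extends by averaging to state-independent random choices of $(\epsilon,L)$ in its range, with the cost measured by $s\,\mathbb EL$. The experiments in [6] draw $L$ uniformly from an interval and keep the acceptance rate high. In that setting no bound on the duration is needed.

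**Proposition 6.** *Let $1/2<a<2$, $\epsilon\le1$ and $\theta\in(0,1)$. Let $L$ be uniform on at least $\theta L_*$ consecutive positive integers ending at $L_*$. If the overall acceptance rate is at least $\theta$, then $\mathrm{Eff}\le C_\theta d^{-a/2}$ for every splitting scheme.*

**Reflection.** Call a reversible, area-preserving map of the plane a *turnover correction* if it agrees with leap-frog whenever the initial, half-step and final momenta have the same sign. On product targets, the reflection of [6] is of this type. We read it as returning $(x,-p)$ in all other cases.

**Proposition 7.** *Let $L\epsilon\le T$. If $a\ne1$, every turnover correction satisfies $A\le\exp(-cd\epsilon^{1+2\beta})$. If $a=1$ and $\epsilon=d^{-1/4}$, reflection satisfies $A\ge c$ for all large $d$.*

For $a\neq1$, any such correction therefore needs at least order $d^{a/(a+2)}$ steps per unit time. This exceeds $d^{1/4}$ once $a>2/3$. In that range, the value $a=1$ recommended in [6] is the only one at which reflection recovers the step size of standard HMC.

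## 6 Conclusion

The decorrelation gained by raising $a$ is paid for in the exponent of the dimension, which grows linearly in $a$ until it reaches that of a random walk. Higher-order splitting leaves this exponent unchanged.

For $a<2$ we have not excluded resonances at deterministic, unbounded integration times, and we have not found the limiting acceptance rate at a fixed positive time. We do not claim that the first bound in Proposition 7 is sharp. Softened kinetic functions and the integrator of [8] fall outside our lower bounds.

## Appendix

### A Proof of Lemma 1

Let $\Delta_1,\dots,\Delta_d$ be the coordinate errors, and put $Y=\exp(-\sum\Delta_i)$. Area preservation gives $\mathbb EY=1$ and $\mathbb E\sqrt Y=(1-h_L/2)^d$. The upper bounds on $A$ and $J$ follow from $\min(1,Y)\le\sqrt Y$ and $h_L\le2$. The lower bounds follow from the Cauchy–Schwarz inequality $(\mathbb E\sqrt Y)^2\le2\,\mathbb E\min(1,Y)$ and from $\min(1,yy')\ge\min(1,y)\min(1,y')$.

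Put $f_k=x^ku$ for $k=0,1,2$. Expanding the right side shows that
$$S_L=\|f_1\circ\Psi-f_1\|^2-\langle f_0\circ\Psi-f_0,\;f_2\circ\Psi-f_2\rangle.\tag{3}$$
In particular $S_L\le C$. Composition with a kick or a drift is unitary. By the triangle inequality, it suffices to show that each substep changes $f_k$ by $O(\epsilon^2+v(\epsilon))$ in squared norm.

For a drift, the change is at most $C\int\min(\epsilon^2g^2,1)e^{-K}dp$, which has this order. For a kick, $\|u_2(\cdot-y)-u_2\|^2$ is at most $Cy^2$ if $\beta>1/2$, and otherwise at most
$$C|y|^{1+2\beta}+Cy^2\int_{|p|>|y|}g^2e^{-K}dp.$$
Take $y=b_i\epsilon F(x)$ and integrate against $x^{2k}u_1^2$. The claim follows because $1+2\beta\ge\nu$ when $a\ge2$. ∎

### B Two local estimates

**Lemma 8.** *For a step starting at $(x,p)$, put $\omega=\epsilon|p|^{\beta-1}$ and $\kappa=\epsilon(|x|+\omega)/|p|$. If $\kappa$ is below a small constant, then*
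$$|H\circ\psi-H|\le C\big(|p|^\beta\kappa^3+\omega^2\kappa+\Lambda_3\omega^3\big),$$
*where $\Lambda_3$ bounds $|V'''|$ within distance $C\omega$ of $x$.*

*Proof.* By induction over the substeps, positions stay within $C\omega$ of $x$ and momenta within $C\kappa|p|$ of $p$. Evaluate $F$, $g$ and their derivatives at $(x,p)$. The $i$th drift uses the momentum $p-\tau_i\epsilon F+O(\epsilon\omega)$ and ends at $x+(\alpha_1+\dots+\alpha_i)\epsilon g+O(\omega\kappa)$.

Symmetry gives $\sum\alpha_i\tau_i=\sum b_i(\alpha_1+\dots+\alpha_i)=1/2$. Substituting once more, the endpoint satisfies
$$x'-x=\epsilon g-\tfrac{\epsilon^2}2g'F+O(\omega\kappa^2+\epsilon\omega^2/|p|),$$
$$p'-p=-\epsilon F-\tfrac{\epsilon^2}2gF'+O(\epsilon\omega\kappa+\Lambda_3\epsilon\omega^2).$$
Expand $V$ and $K$ to second order, and use $(|x|+\omega)\omega=|p|^\beta\kappa$. Up to the stated error, $V$ changes by $\epsilon Fg-\frac{\epsilon^2}2g'F^2+\frac{\epsilon^2}2F'g^2$, and $K$ changes by the negative of this. ∎

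A *run* is a string of consecutive substeps that finishes at the end of a step. If it starts at $(x,p)$, the *frozen run* performs the same substeps with $V$ replaced by its tangent line at $x$. By reversibility, the next lemma also applies to runs traced backwards.

**Lemma 9.** *Fix $M$. Let a run meet at most $n$ steps and start at $(x,p)$, where $x\neq0$ and $|p|\le M\epsilon|F(x)|$. Suppose that the frozen drifts use momenta $t_i\epsilon F(x)$ with $|t_i|\ge1/M$. If $\gamma=(n\epsilon)^\beta|x|^{\beta-2}$ is small enough, the following hold with constants depending on $M$.*

*(a) Positions stay within $C\gamma|x|$ of $x$, and the drifts use momenta $t_i\epsilon F(x)(1+O(\gamma))$.*

*(b) The frozen run changes its energy by $|\epsilon F(x)|^\beta Q$ with $|Q|\le C$. The true run changes $H$ by $|\epsilon F(x)|^\beta(Q+o(1))$, uniformly as $\gamma\to0$.*

*Proof.* In the $k$th step, $|t_i|\asymp k$. Suppose that the positions so far lie within $B\gamma|x|$ of $x$. By (1), the current momentum is $\epsilon F(x)(t_i+O(B\gamma k))$, which has size $\asymp k\epsilon|x|$ when $B\gamma$ is small. The total displacement, including the next drift, is then at most
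$$C\sum_{k\le n}\epsilon(k\epsilon|x|)^{\beta-1}\le C\gamma|x|,$$
with $C$ independent of $B$. Taking $B=C$ proves (a) by induction.

For $k$ above a constant, Lemma 8 applies to the $k$th step. Its initial momentum $p_k$ satisfies $|p_k|\asymp k\epsilon|x|$ and $|p_k|^\beta\le C\gamma x^2$. Also
$$\kappa\asymp 1/k,\qquad \omega\asymp|p_k|^\beta/(k|x|),\qquad \Lambda_3\le C/|x|.$$
The step therefore changes $H$ by $O((\epsilon|x|)^\beta k^{\beta-3})$. The frozen step obeys the same bound, by (2). These bounds are summable because $\beta<2$. Over any fixed number of initial steps, the estimates for (a) show that the true and frozen changes differ by $o((\epsilon|x|)^\beta)$. This proves (b). ∎

### C Lower bounds in Proposition 2

We describe a trajectory by its state $(x,q)$ just before the first drift of step $j$, and call this state its *anchor*. The change of variables from the initial point preserves area. Recall that $h_L=\int u^2(1-e^{-\Delta/2})^2$.

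**Part (i) for $a<2$.** Put $t=q/(\epsilon F(x))$. The frozen change along the whole trajectory is $|\epsilon F(x)|^\beta Q(t)$, where $Q(t)=\sum_n\mathcal E(t-n)$ and $n$ ranges over $L$ consecutive integers including $0$.

The nodes are distinct from each other and from $0$ modulo 1, and the bound on $\mathcal E'$ is summable. Hence $Q(t)-\alpha_1g(t)$ is Lipschitz near $t=0$, uniformly in $j$ and $L$. For small $t>0$ it follows that
$$|Q(t)-Q(-t)|\ge2|\alpha_1|\beta t^{\beta-1}-Ct.$$
Since $\beta<2$, we can fix a small $\eta\le1/8$ such that $|Q|\ge c$ on at least half of $\{\eta\le|t|\le2\eta\}$.

Take such $t$, and take $x\in[X,X+1]$ with $X$ a large constant. Apply Lemma 9 forwards and backwards from the anchor, with $\gamma\le T^\beta X^{\beta-2}$. It gives $|\Delta|\ge c\epsilon^\beta$, and both endpoint energies are bounded. These anchors have area at least $c\epsilon$.

At the first drift of any other step, the ratio $|q/(\epsilon F)|$ exceeds $1/2$. Different $j$ therefore give disjoint sets of trajectories. Summing over $j$ yields $h_L\ge cL\epsilon^{1+2\beta}$.

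**Part (i) for $a\ge2$.** Take anchors with $x\in[X,X+1]$ whose drift $w=\alpha_1\epsilon g(q)$ is at least $\epsilon^\beta$. Then $|q|=(|\alpha_1|\beta\epsilon/w)^\nu\le C\epsilon$. For large $X$, Lemma 9 applies backwards from $(x,q)$ and forwards from $(x+w,q)$, with $M$ depending only on the scheme. The initial energy is bounded, and
$$\Delta\ge V(x+w)-V(x)-C\epsilon^\beta(x+w)^\beta\ge(x+w)\big(\tfrac\lambda2w-C\epsilon^\beta X^{\beta-1}\big)\ge w.\tag{4}$$
All other drifts use momenta of size at least $c\epsilon X$, so different $j$ again give disjoint sets. Changing variables from $q$ to $w$,
$$h_L\ge cL\epsilon^\nu\int_{\epsilon^\beta}^\infty\min(w^2,1)\,w^{-\nu-1}dw\ge cLv(\epsilon).$$

**Part (ii).** Put $w_*=X(L\epsilon)^\beta$. A run of at most $L$ steps that starts at distance at least $w_*/2$ from the origin has $\gamma\le(X/2)^{\beta-2}$, because $\beta<1$ and $L\epsilon\ge1$. Thus $X$ can be chosen independently of $L\epsilon$.

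If $\epsilon\le1$, use the preceding anchors with $w\ge w_*$ in the first $\lfloor1/\epsilon\rfloor$ steps. The backward runs last at most unit time, so (4) and disjointness still hold. Since $\beta\nu=\nu-1$,
$$h_L\ge c\,\epsilon^{-1}(\epsilon/w_*)^\nu\ge cL^{-1/(a-1)}.$$

If $\epsilon>1$, consider initial points with $|x|,|p|\le1$ whose first drift momentum $q=p-b_0\epsilon F(x)$ satisfies $|q|\le c_1\epsilon L^{-1/(a-1)}$. Here $c_1$ is a small constant and $b_0=\tau_1\ne0$. For each sufficiently small $p$, the admissible $x$ form an interval of length at least $cL^{-1/(a-1)}$. The first drift has $|w|\ge w_*$. By Lemma 9(a) the final position has size at least $w_*/4$, so $\Delta\ge1$. The same bound on $h_L$ follows. ∎

### D Upper bound and asymptotics in Proposition 2

In this section $\psi$ is leap-frog and $1/2<\beta<2$. We label a step by its initial position $x$ and half-step momentum $q$, and put $w=\epsilon g(q)$. Orbits of low energy turn over arbitrarily often, so we first treat one energy shell.

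**Lemma 10.** *Fix $R>1$. Let $\chi\in C^1[0,\infty)$ be constant on $[0,1/R]$ and zero on $[R,\infty)$, with $|\chi'|\le1$. Replace the last condition in (1) by $|V'''|\le\Lambda_3$, where $\Lambda_3\ge1$. Then*
$$\|\chi(H\circ\Psi)-\chi(H)\|^2\le C\Lambda_3^2\,L\epsilon^{1+2\beta}(1+L\epsilon),$$
*where $C$ depends only on $a,\lambda,\Lambda,R$.*

*Proof.* Since $\|\chi(H)\|\le C$, we may assume that $\epsilon$ is small. Cutting the trajectory into $O(1+L\epsilon)$ pieces and using the triangle inequality, we may also assume $L\epsilon\le t_0$ for a small constant $t_0$.

Choose $B$ and $\eta\le1$ so that $H\le R$ implies $|x|,|p|\le B-3$, and $H\ge1/R$ implies $\max(|x|,|p|)\ge4\eta$. Call a step *wild* if $|w|>\eta/4$, $|q|\le B$ and $\min(|x|,|x+w|)\le B$. For $\beta\ge1$ there are no wild steps. For $\beta<1$ they occupy area $O(\epsilon^\nu)$, and $\nu>1+2\beta$. Trajectories containing a wild step thus contribute $o(L\epsilon^{1+2\beta})$.

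Put $D=\chi(H\circ\psi)-\chi(H)$. A step that is not wild and has $D\ne0$ satisfies $2\eta\le\max(|x|,|q|)\le B-2$. Follow a trajectory without wild steps from its first step with $D\neq0$, and let $q_j$ be its half-step momenta.

- If $|q|\ge2\eta$, the force and velocity stay bounded for time $t_0$, and $|q_j|\ge\eta$ throughout.
- If $|x|\ge2\eta$, then $q_j$ is monotone with increments between $\lambda\eta\epsilon$ and $\Lambda B\epsilon$, as long as the position stays within $\eta$ of $x$. At most two steps have $|q_j|<\lambda\eta\epsilon$, and each moves at most $\eta/4$. The others move at most $C(t_0+t_0^\beta)<\eta/2$ in total. So the position does stay within $\eta$ of $x$.

In both cases $\sum_jW(q_j/\epsilon)\le C$, where $W(y)=(1+|y|)^{\beta-3}$.

On steps that are not wild, $|D|\le C\Lambda_3\epsilon^\beta G(q/\epsilon)$, where $G(y)=1+|y|^{\beta-1}$ for $|y|\le1$ and $G(y)=|y|^{\beta-3}$ otherwise. This follows from Lemma 8 when $|q|\ge C\epsilon$, and from $|D|\le C(|w|+\epsilon^\beta)$ when $|q|\le C\epsilon$.

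Apply Cauchy–Schwarz with weights $W(q_j/\epsilon)$ and integrate over trajectories without wild steps:
$$\int\Big(\sum_{j<L}D\circ\psi^j\Big)^2\le C\Lambda_3^2L\epsilon^{1+2\beta}\int_{|x|\le B}\int_{\mathbb R}\frac{G(y)^2}{W(y)}\,dy\,dx.\tag{5}$$
The last integral is finite because $1/2<\beta<2$. ∎

**Part (iii).** Write $u=\phi(H)$. Take a smooth $\vartheta\ge0$ supported in $[1/4,4]$ with $\sum_{k\in\mathbb Z}\vartheta(4^{-k}y)=1$ for $y>0$. Then $\phi=\sum_k\phi_k$, where $\phi_k(y)=-\int_y^\infty\phi'(z)\vartheta(4^{-k}z)\,dz$.

For $r=2^k$, substitute $x=r\tilde x$ and $p=r^{2a}\tilde p$. The map becomes leap-frog for the potential $V(r\,\cdot)/r^2$ with step size $\epsilon r^{1-2a}$. The Jacobian is $r^{2a+1}$, the bounds on the second derivative are unchanged, and we can take $\Lambda_3=C(1+r)$. The function $\phi_k(r^2\,\cdot)$ has derivative at most $Cr^2e^{-r^2/8}$. Lemma 10 gives
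$$\|\phi_k(H\circ\Psi)-\phi_k(H)\|^2\le CLv(\epsilon)(1+L\epsilon)\big(r^{2+2\beta}+r^{3+2\beta-2a}\big)(1+r)^2e^{-r^2/4}.\tag{6}$$
Since $3+2\beta-2a=(2-a)(2a+1)/a>0$, the square roots are summable over $k\in\mathbb Z$. This proves (iii).

**Part (iv).** Let $\chi=\sum_{|k|\le k_0}\phi_k$, define $D$ as above, and put $t=q/(\epsilon F(x))$. Let $D_M$ be the restriction of $D$ to the set
$$1/M\le|x|\le M,\qquad |t|\le M,\qquad \operatorname{dist}(t,\mathbb Z)\ge1/M.$$
Put $P_M=\sum_{j<L}D_M\circ\psi^j$. In the variables $(x,q/\epsilon)$, the complement of this set decreases to a null set as $M\to\infty$. Apply the argument for (5) to $D-D_M$, and apply (6) to $|k|>k_0$. Wild trajectories are negligible, since $P_M$ is bounded, as shown next. We obtain
$$\lim_{k_0\to\infty}\ \limsup_{M\to\infty}\ \limsup\ \frac{\|u\circ\Psi-u-P_M\|^2}{Lv(\epsilon)}=0.\tag{7}$$

On the set defining $D_M$, Lemma 9 applies in both directions with $\gamma\to0$. Uniformly for $|n|\le L$, the map $\psi^n$ sends $(x,t)$ to $(x+o(1),\,t-n+o(1+|n|))$. Also
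$$D=\chi'(V(x))\,|\epsilon F(x)|^\beta\,\mathcal E(t)+o(\epsilon^\beta).$$
Thus $D_M$ and $D_M\circ\psi^n$ have disjoint supports for $3M<|n|\le L$, and $|P_M|\le C_M\epsilon^\beta$. Expanding the square gives
$$\frac{\|P_M\|^2}{Lv(\epsilon)}\to\int_{1/M\le|x|\le M}\chi'(V)^2|F|^{1+2\beta}dx\int_0^1\Big(\sum_n\mathcal E_M(t-n)\Big)^2dt,$$
where $\mathcal E_M$ is the corresponding restriction of $\mathcal E$.

Now $\phi'(V)^2=u_1^2/(8\Gamma(1+a))$. By (7) and dominated convergence,
$$\frac{h_L}{Lv(\epsilon)}\to\frac{\mathbb E|F|^{1+2\beta}}{8\Gamma(1+a)}\int_0^1Z^2.$$

For leap-frog, $\mathcal E=g-g*\mathbf 1_{[-1/2,1/2]}$ is odd and integrable. The Fourier transform of the indicator vanishes at each integer $k\ne0$. Hence the $k$th Fourier coefficient of $Z$ is the distributional transform of $g$ at $k$, namely
$$-2i\,\Gamma(1+\beta)\sin(\pi\beta/2)\operatorname{sgn}(k)\,|2\pi k|^{-\beta}.$$
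Parseval's identity gives the stated $\Sigma_a^2$. Finally, Lemma 9 gives $|\Delta|\le C_M\epsilon^\beta$ wherever $P_M\ne0$. The last assertion of (iv) therefore follows from (7). ∎

### E Proofs for Sections 4 and 5

**Proof of Theorem 3.** Let $L\epsilon\le T$. For $a<2$, Lemma 1 and Proposition 2(i) give
$$\mathrm{Eff}\le CL\epsilon^2e^{-cdL\epsilon^{1+2\beta}}\le C\min\big(\epsilon,\ \epsilon^{1-2\beta}/d\big)\le Cd^{-a/2}.\tag{8}$$
For $a\ge2$ they give $\mathrm{Eff}\le CLv(\epsilon)e^{-cdLv(\epsilon)}\le C/d$. If $a\ge2$ and $L\epsilon\ge1$, Proposition 2(ii) gives $h_L\ge c/L$. Then $\mathrm{Eff}\le CL^{-1}e^{-cd/L}\le C/d$.

For the converse with $a<2$, take $\epsilon=d^{-a/2}$ and $L=\lfloor t_0/\epsilon\rfloor$, where $t_0\le T$ is small. Proposition 2(iii) gives $h_L\le C/d$. Trajectories starting in $[-1,1]\times[1,2]$ keep their momentum in $[1/2,3]$, move at least $ct_0$, and have bounded $\Delta$. Lemma 1 gives $J\ge c$.

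For $a\ge2$, take $L=1$ and $v(\epsilon)=1/d$. Lemma 1 gives $h_1\le C/d$, and then
$$J\ge c\int_{|x|,|q|,|w|\le1}w^2\,dx\,dq\ge cv(\epsilon).\qquad\blacksquare$$

**Proof of Theorem 4.** Put $\xi_i=e^{-\Delta_i/2}-1$, so that $\mathbb E\xi_i^2=h_L$ and $\mathbb E\xi_i=-h_L/2$. Proposition 2(iv) gives $dh_L\to\sigma^2/4$ and Lindeberg's condition. Hence $\sum\xi_i\Rightarrow\mathcal N(-\sigma^2/8,\sigma^2/4)$, while $\sum\xi_i^2\to\sigma^2/4$ and $\max|\xi_i|\to0$ in probability. Expanding the logarithm, as in Le Cam's second lemma, gives $-\sum\Delta_i\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$. Thus $A\to2\Phi(-\sigma/2)$.

Next write
$$J=\mathbb E\big[(x_L-x_0)^2e^{-\Delta/2}\,\Theta_d(\Delta)\big],\qquad \Theta_d(y)=e^{y/2}\,\mathbb E\min\big(1,e^{-y-\Delta_2-\dots-\Delta_d}\big).\tag{9}$$
Here $\Theta_d\le1$, and $\Theta_d(y_d)\to2\Phi(-\sigma/2)$ whenever $y_d\to0$.

Since $\beta>1/2$, each $f_k$ lies in the domains of the generators $g\partial_x$ and $-F\partial_p$ of the drift and kick groups. So $(f_k\circ\psi-f_k)/\epsilon\to kx^{k-1}gu$ in $L^2$. By (3) and the triangle inequality, $\limsup S_L/(L\epsilon)^2\le\mathbb Eg^2$.

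For every initial point with $p\ne0$, we have $(x_L-x_0)/(L\epsilon)\to g(p)$ and $\Delta\to0$. The lemmas of Fatou and Scheffé now show that $(x_L-x_0)^2e^{-\Delta/2}/(L\epsilon)^2\to g^2$ in mean. With (9), this gives the asymptotics of $J$.

For the optimization, put $\epsilon_*=(\Sigma_a^2dT_d)^{-a/2}$ and write $\epsilon=\sigma^a\epsilon_*$. The hypothesis on $T_d$ says that $T_d/\epsilon_*\to\infty$, so every $\sigma>0$ is attainable in the limit. When $\sigma$ converges in $(0,\infty)$, the ratio $\mathrm{Eff}/(T_d\epsilon_*)$ converges to a fixed multiple of $\sigma^a\Phi(-\sigma/2)$. By (8) this ratio is always at most $C\sigma^ae^{-c\sigma^2}$, so the maximizing $\sigma$ stays in a compact subset of $(0,\infty)$. The limiting function is strictly log-concave, and its unique maximizer is $2z_a$. ∎

**Proof of Proposition 5.** Put $\ell=\epsilon^2\log(1/\epsilon)$. We have $w^2=\epsilon^2/(4|q|)$, $u_2(0)^2=1/4$, and
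$$u=u_1(x)\,u_2\big(q+\tfrac\epsilon2F(x)\big),\qquad u\circ\psi=u_1(x+w)\,u_2\big(q-\tfrac\epsilon2F(x+w)\big).$$

On $|q|>\epsilon$ we have $|\Delta|\le C(1+|x|)^3\epsilon^2|q|^{-3/2}$. This follows from Lemma 8 when $|q|\ge C\epsilon(1+|x|)$, and otherwise from $|\Delta|\le C(1+|x|)\epsilon^{1/2}$. Both $u$ and $u\circ\psi$ are at most $Ce^{-cx^2}$ there, so this region contributes $O(\epsilon^2)$ to $h_1$.

On $|q|\le\epsilon$, we may replace both factors $u_2$ by $u_2(0)$ at a cost of $O(\epsilon)$ in norm, because $u_2$ is $1/2$-Hölder. The quantity $\|u_1(\cdot+w)-u_1\|^2$ is at most $C\min(w^2,1)$ and is asymptotic to $Iw^2/4$ as $w\to0$. Also $\int_{|q|\le\epsilon}\min(w^2,1)\,dq\sim\ell/2$, and any set $\{|w|>\eta\}$ contributes only $O(\epsilon^2)$. Hence $h_1\sim I\ell/32$.

In $S_1=\int w^2\,u\,(u\circ\psi)$, the whole range $\epsilon^2<|q|<1$ contributes. The sets $\{|w|>\eta\}$ and $\{|q|>\eta\}$ give $O(\epsilon^2)$, so
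$$S_1\sim u_2(0)^2\int_{\epsilon^2<|q|<1}w^2\,dq=\ell/4.$$

In both integrals, all but an arbitrarily small proportion comes from bounded $x$ and small $q$ and $w$, where $\Delta$ is small. The central limit argument above and (9) therefore apply. They give $A\to2\Phi(-\sigma/2)$ and $J\sim2\Phi(-\sigma/2)S_1$. ∎

**Proof of Proposition 6.** Call $L$ *good* if its acceptance rate is at least $\theta/2$. At least $\delta L_*$ values are good, where $\delta=\theta^2/2$, and they satisfy $h_L\le C/d$. Composition with $\psi$ is unitary, so $h_{|L-L'|}\le2h_L+2h_{L'}$.

Put $n=\min(L_*,\lceil4/(\delta\epsilon)\rceil)$. We find $k\in[\delta n/4,n]$ with $h_k\le C/d$. If $n=L_*$, take the largest good value. Otherwise some block of $n$ consecutive integers contains at least $\delta n/2\ge2$ good values, and we take the difference of the extreme ones.

Since $k\epsilon\le4/\delta+1$, Proposition 2(i) gives $n\epsilon^{1+2\beta}\le C/d$. By Lemma 1 and $\mathbb EL\ge L_*/2$,
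$$\mathrm{Eff}\le C\,\frac{\min(L_*^2\epsilon^2,1)}{L_*}\le Cn\epsilon^2\le C\min\big(\epsilon,\ \epsilon^{1-2\beta}/d\big)\le Cd^{-a/2}.\qquad\blacksquare$$

**Proof of Proposition 7.** The bounds on $A$ in Lemma 1 use only area preservation, so they apply to turnover corrections.

Let $a\ne1$. Start with $x\in[X,X+1]$ and $p=(t+\frac12)\epsilon F(x)$, where $t\in[-2,-1]$. For large $X$, Lemma 9 shows that the leap-frog force stays positive and the momentum stays negative. No correction is triggered, and
$$\Delta=|\epsilon F(x)|^\beta\Big(\sum_{n=0}^{L-1}\mathcal E(t-n)+o(1)\Big)\qquad(X\to\infty).$$
Since $\beta\notin\{1,2\}$, the function $g''$ has a constant nonzero sign on $(-\infty,0)$. The midpoint-rule errors $\mathcal E(t-n)$ therefore share one sign, and their sum has size at least $|\mathcal E(t)|\ge c$. The initial points have area at least $c\epsilon$, and both endpoint energies are bounded. Hence $h_L\ge c\epsilon^{1+2\beta}$.

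Let $a=1$. A reflected step preserves $H$. In any other step $K$ is linear over the momenta involved, and $H$ changes by
$$V(x+w)-V(x)-\tfrac w2\big(F(x)+F(x+w)\big),\qquad |w|=\epsilon.$$
This is a trapezoid-rule error, of size at most $\Lambda\epsilon^3/12$. Thus $|\Delta|\le\Lambda T\epsilon^2/12$ and $h_L\le C\epsilon^4=C/d$. Lemma 1 gives $A\ge c$. ∎
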